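# The determination of a robust minimum scale regression line in nearly quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust minimum scale regression line is the least quantile of squares line whose quantile, chosen from the median upwards, gives the smallest estimate of scale. The known method first solves the problem for every quantile, and takes $O(n^3)$ time for $n$ distinct points in the plane.

We give a randomized algorithm that finds this line exactly, for arbitrary frequencies, with an expected number $O(n^2\log^3 n)$ of arithmetic operations and evaluations of the normal quantile function. It rests on the log-convexity, above the median, of the second derivative of the half-normal quantile function. If the strong exponential time hypothesis holds in the same model of computation, the exponent 2 cannot be lowered.

*Keywords:* Least quantile of squares regression; Robust regression; Minimum scale; Kinetic convex hull; Conditional lower bound

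## 1. Introduction

Consider distinct points $(x_1,y_1),\dots,(x_n,y_n)$, not all on one vertical line, observed with positive integer frequencies (weights) $w_1,\dots,w_n$ of sum $N$. Let $Q_m(a,b)$ be the $m$th smallest of the $N$ squared residuals from the line $y=ax+b$, and let $Q_m^*$ be its minimum over all lines. For $m$ near $N/2$, the minimizer is the least median of squares (LMS) line of Rousseeuw (1984).

Carrizosa and Plastria (1995) proposed to let the data choose $m$. Their *robust minimum scale line* minimizes

$$\frac{Q_m(a,b)^{1/2}}{\Phi^{-1}\big((N+m)/2N\big)}\qquad\text{over } (a,b)\in\mathbb R^2,\quad N/2\le m<N, \tag{1}$$

where $\Phi$ is the standard normal distribution function. They obtained it by computing every $Q_m^*$, in $O(n^3)$ time, and we know of no better published bound for (1). A single LMS line needs only quadratic time (Edelsbrunner and Souvaine, 1990).

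It is natural to ask whether choosing the quantile must cost an extra factor $n$. The aim of this paper is to show that it need not. We prove the following.

(a) Problem (1) can be solved exactly in $O(n^2\log^3n)$ expected time, whatever the frequencies, and with no assumption of general position.

(b) The same holds for any range of consecutive values of $m$ on which the denominator is positive, nondecreasing and smooth, with a positive log-convex second derivative.

(c) An $O(N^{2-\varepsilon})$ algorithm for (1) would contradict the strong exponential time hypothesis for the machine on which it runs.

In (a) and (b), an arithmetic operation or comparison on real numbers takes unit time, and so does an evaluation of the denominator at an integer $m$.

The idea is as follows. Testing a trial value of the scale leads to the upper convex hull of points that rise along translates of the normal quantile curve. For quantiles above the median, a point that leaves this hull never returns. The whole history of the hull can therefore be computed in nearly linear time.

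## 2. Minimum scale lines

**Definition 1.** A positive nondecreasing function $g$ on an interval is *admissible* if it is affine, or if it is of class $C^3$ with $g''>0$ and $g'''/g''$ nondecreasing.

**Definition 2.** Let $1\le m_1\le m_2\le N$ be integers, and let $g$ be admissible on $[m_1,m_2]$. A *minimum scale line* is a line attaining

$$s^*=\min_{m_1\le m\le m_2}\ \min_{(a,b)}\ Q_m(a,b)^{1/2}/g(m).$$

The next lemma shows that (1) is a problem of this type.

**Lemma 1.** *The function $g(m)=\Phi^{-1}((N+m)/2N)$ is admissible on $[N/2,N)$.*

**Proof.** Write $g(m)=z(m/N)$, with $z(\alpha)=\Phi^{-1}((1+\alpha)/2)$. Then

$$z'=\sqrt{\pi/2}\;e^{z^2/2},\qquad z''=z\,(z')^2,\qquad z'''=(1+2z^2)(z')^3 .$$

Hence $z'''/z''$ is a positive multiple of $(z^{-1}+2z)e^{z^2/2}$. The derivative of this expression with respect to $z$ is

$$(2z^2+3-z^{-2})\,e^{z^2/2}. \tag{2}$$

For $\alpha\ge1/2$ we have $z>0.67$, so $z^{-2}<3$ and (2) is positive. □

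**Remark 1.** Expression (2) changes sign at $z^2=(\sqrt{17}-3)/4$, that is, at $\alpha\approx0.404$. The restriction $m\ge N/2$, made for the sake of robustness, thus also keeps $g$ in its admissible range.

**Remark 2.** Other error laws may replace the normal one in Lemma 1. For the Laplace law, $z'''/z''=2/(1-\alpha)$. For Student's law with $\nu\ge1$ degrees of freedom, the derivative of $z'''/z''$ has the sign of $3-z^{-2}+2(\nu-1)z^2/(\nu+z^2)$. This is positive for $\alpha\ge1/2$, since the density is below $0.4$ and hence $z(1/2)>0.625$.

We now reduce the problem to a finite one, using duality as in Souvaine and Steele (1987) and Carrizosa and Plastria (1995). Associate with the $i$th point the line $b=y_i-ax_i$ of the $(a,b)$-plane, with weight $w_i$. A *vertex* is a point where at least two of these lines meet. The vertices cut the lines into *edges*. We use the following notation.

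- For a vertex $v=(a_v,b_v)$, $t_v$ is the total weight of the lines passing through or below $v$.
- For an edge $e$, $(x_e,y_e)$ is the data point whose line contains $e$, and $u_e$ is the total weight of the lines strictly below the interior of $e$.
- $R_e$ is the projection of $e$ on the $a$-axis, with its left end included (if finite) and its right end excluded.

**Definition 3.** A pair $(v,e)$ is a *candidate* if $a_v\in R_e$ and $t_v-u_e\ge m_1$. Its *value* is

$$\sigma(v,e)=\frac{b_v-(y_e-a_vx_e)}{2\,g(\min\{t_v-u_e,\,m_2\})},$$

and its *line* has slope $a_v$ and intercept $(b_v+y_e-a_vx_e)/2$.

The *mirror sample* is obtained by changing the sign of every $y_i$. This maps the dual picture by $(a,b)\mapsto(-a,-b)$ and leaves $s^*$ unchanged.

**Theorem 1.** *The least value of a candidate, over the sample and the mirror sample, is $s^*$. The line of a candidate with this value, reflected if it comes from the mirror sample, is a minimum scale line.*

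**Proof.** Let $(v,e)$ be a candidate, and let $p$ be the point of $e$ with abscissa $a_v$. The point $p$ is not above $v$, for otherwise $u_e\ge t_v$. The lines strictly below $p$ have weight at most $u_e$, so the segment $pv$ meets lines of weight at least $t_v-u_e$. With $m=\min\{t_v-u_e,m_2\}$, the line of the candidate therefore satisfies $Q_m^{1/2}/g(m)\le\sigma(v,e)$.

Conversely, let $m_1\le m\le m_2$. Then $2(Q_m^*)^{1/2}$ is the minimum, over $a$ and over index sets $I$ of weight at least $m$, of

$$D_I(a)=\max_{i\in I}(y_i-ax_i)-\min_{i\in I}(y_i-ax_i).$$

Take an optimal $I$. If the $x_i$, $i\in I$, are not all equal, the convex piecewise linear function $D_I$ attains its minimum at a breakpoint. If they are all equal, $D_I$ is constant, and we choose an $a$ at which the highest line of $I$ meets another line.

In both cases we obtain a vertical segment of length $2(Q_m^*)^{1/2}$ that meets all lines of $I$ and has a vertex $v$ at one end. Passing to the mirror sample if necessary, we may suppose that $v$ is its upper end. Among the edges that contain the lower end and continue to its right, let $e$ be the lowest. Then $t_v-u_e$ is exactly the weight met by the segment, which is at least $m$. As $g$ is nondecreasing, $(v,e)$ is a candidate with $\sigma(v,e)\le (Q_m^*)^{1/2}/g(m)$. □

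**Example.** Carrizosa and Plastria (1995) take $(0,0),(2,2),(2,3),(3,4)$ with frequency 2 and $(4,3),(8,4)$ with frequency 1. In the mirror sample, the lines of $(0,0)$ and $(3,-4)$ meet at $v=(-4/3,0)$, with $t_v=6$. An edge $e$ of the line of $(2,-3)$ passes $1/3$ below $v$, with $u_e=0$. This candidate has value $1/(6\Phi^{-1}(0.8))\approx0.20$, and after reflection it gives their solution $y=4x/3+1/6$.

## 3. A moving convex hull

There may be of the order of $n^3$ candidates, so we must avoid listing them. For $t_v-u_e\le m_2$, the inequality $\sigma(v,e)<s$ reads

$$y_e+2s\,g(t_v-u_e)-a_vx_e>b_v. \tag{3}$$

This suggests regarding the cumulative weight $t$ as time. Fix $s\ge0$ and a finite set $E$ of *sites*, the site $e$ being the moving point

$$(x_e,Y_e(t)),\qquad Y_e(t)=y_e+2s\,g(t-u_e).$$

Throughout this section, $t$ ranges over an interval on which all the numbers $t-u_e$ stay in an interval where $g$ is admissible. Until further notice the $x_e$ are distinct.

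A site is *visible* at time $t$ if it lies on the upper boundary of the convex hull of all sites, and *hidden* otherwise. For $x_i<x_e<x_j$, write $x_e=\lambda x_i+(1-\lambda)x_j$ and set

$$h_{iej}(t)=\lambda Y_i(t)+(1-\lambda)Y_j(t)-Y_e(t).$$

Thus $e$ is visible at time $t$ iff $h_{iej}(t)\le0$ for all such $i,j$.

**Lemma 2.** *Let $h=h_{iej}$ and $t_1<t_2<t_3$. If $h(t_2)\ge h(t_1)$, then $h(t_3)\ge h(t_2)$.*

**Proof.** If $g$ is affine, $h$ is constant. Otherwise $g'$ is strictly increasing, so $g''=\psi(g')$ for a $C^1$ function $\psi$. Since $\psi'(g')=g'''/g''$ is nondecreasing, $\psi$ is convex.

Let $d(t)=g(t-u_i)-g(t-u_e)$. The tangent inequality for $\psi$ gives

$$d''(t)=\psi\big(g'(t-u_i)\big)-\psi\big(g'(t-u_e)\big)\ \ge\ \frac{g'''(t-u_e)}{g''(t-u_e)}\,d'(t).$$

Hence $d'(t)/g''(t-u_e)$ is nondecreasing. In other words, $d$ is a convex function of the strictly increasing variable $\theta=g'(t-u_e)$. The same holds with $j$ in place of $i$. Up to an additive constant, $h$ is a nonnegative combination of these two functions. So $h$ is convex in $\theta$, and the assertion follows. □

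**Theorem 2.** *The times at which a given site is visible form an interval, possibly empty.*

**Proof.** By Lemma 2, $h(t_2)\le\max\{h(t_1),h(t_3)\}$ whenever $t_1<t_2<t_3$. Each set $\{t:h_{iej}(t)\le0\}$ is therefore an interval, and so is their intersection. □

**Remark 3.** The convexity in Lemma 2 is known in optimal transport. It is, in substance, a one-dimensional case of a property of nonnegatively cross-curved costs (Kim and McCann, 2012), which strengthens the maximum principle of Loeper (2009). Kitagawa et al. (2019) use Loeper's condition to obtain connected Laguerre cells. What is specific to our problem is that the normal quantile function has this property on the range required in (1).

**Remark 4.** Convexity of $g$ alone would not give Theorem 2. Suppose that $g''>0$ but $\psi$ is not convex. For $s>0$, one can then choose real $u_i,u_e,u_j$ and $\lambda$ so that $h'(0)=0$ and $h''(0)<0$. With a suitable $y_e$, the middle one of these three sites leaves the hull and comes back.

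We next compute the intervals of Theorem 2 without solving any equation involving $g$. Let $T$ be a sorted finite set of times, and let $I_e$ be the set of times of $T$ at which $e$ is visible. Halving $T$ repeatedly gives a binary tree of *blocks* of consecutive times.

A *task* $(B,A)$ consists of a block $B$ and a list $A$ of at least three sites, sorted by abscissa, with the following property:

$(\ast)$ The two end sites of $A$ are visible throughout $B$, and $A$ contains every site between them that is visible at some time of $B$.

The sites of $A$ other than its ends are called *inner*. By $(\ast)$, at a time of $B$ a site of $A$ is visible iff it lies on the upper hull of $A$ alone. As $A$ is sorted, this hull is found in $O(|A|)$ time.

The leftmost and rightmost sites of $E$ are always visible. If there are other sites, we start with the task $(T,E)$. A task is processed in three steps.

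*Step 1 (Settling).* Compute the upper hull of $A$ at the first and last times of $B$. An inner site visible at both is visible throughout $B$, by Theorem 2. Record $B$ for it and call it *settled*. If $|B|=1$, stop. Otherwise cut $A$ at the settled sites into sublists that share their ends.

*Step 2 (Routing).* Let $B^-$ and $B^+$ be the halves of $B$. Let $\tau^-$ be the last time of $B^-$ and $\tau^+$ the first time of $B^+$. Compute the upper hull of $A$ at these two times, and treat each unsettled inner site $e$ as follows.

- If $e$ is visible at $\tau^-$, send it to $B^-$. If it is also visible at $\tau^+$, send it to $B^+$ as well.
- If $e$ is hidden at $\tau^-$, let $ij$ be the hull edge above it and $h=h_{iej}$, so that $h(\tau^-)>0$. Send $e$ to $B^-$ if $h(\tau^+)\ge h(\tau^-)$, and to $B^+$ otherwise.

*Step 3 (Recursion).* For each sublist and each half that receives a site from it, create a task consisting of that half, the sites received, and the two ends of the sublist.

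**Theorem 3.** *Let $k$ sites, with abscissae not necessarily distinct, and $q$ pairs $(a,t)$ be given. A site maximizing $Y_e(t)-ax_e$ can be found for every pair in total time $O((k+q)\log(k+q))$.*

**Proof.** Suppose first that the abscissae are distinct. Let $T$ consist of the times of the given pairs, and run the procedure above.

Step 2 sends $e$ to every half that meets $I_e$. If $e$ is visible at $\tau^-$, this follows from Theorem 2. If it is hidden and $h(\tau^+)\ge h(\tau^-)$, Lemma 2 gives $h>0$ throughout $B^+$. If it is hidden and $h(\tau^+)<h(\tau^-)$, Lemma 2 gives $h(t)>h(\tau^-)$ for all $t<\tau^-$, so that $h>0$ throughout $B^-$. Thus $(\ast)$ is preserved, and the blocks recorded for $e$ have union $I_e$.

The cost of a task is proportional to its number of inner sites, and a site is inner in at most one task per block. Moreover, $e$ is sent to both halves only if both meet $I_e$. If $I_e$ is empty, $e$ therefore follows a single path of the tree. If $I_e$ is not empty, every block that receives $e$ meets $I_e$, by induction. When $e$ is unsettled in such a block, the block is not contained in $I_e$, and so it contains the first or the last time of $I_e$. Hence $e$ is unsettled in at most two blocks of each depth, and inner in at most four. After sorting, all the $I_e$ are thus found in $O(k\log 2q)$ time.

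Now run through $T$ in order, keeping the visible sites in a balanced search tree ordered by abscissa, with links between neighbours. Each site is inserted and deleted at most once. At any time the slopes between consecutive visible sites are nonincreasing. One descent of the tree, comparing these slopes with $a$, finds a maximizer in $O(\log 2k)$ time.

If some abscissae coincide, number the sites $1,\dots,k$ and replace $x_e$ by $x_e+e\epsilon$. After clearing positive denominators, each test above asks for the sign of an affine function of $\epsilon$. Its outcome for all small $\epsilon>0$ is found in constant time. A site that is a maximizer for all small $\epsilon>0$ is also one for $\epsilon=0$. □

## 4. Determination of a minimum scale line

For a quantile fixed in advance, exact algorithms were given by Souvaine and Steele (1987), Edelsbrunner and Souvaine (1990) and Erickson et al. (2006), and an approximation algorithm by Mount et al. (2007). To optimize over the quantile as well, we combine Theorem 3 with two standard tools: range trees (see de Berg et al., 2008) and the examination of subproblems in random order (see Chan, 1999). There are three phases.

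*Phase 1 (Division into slabs).* Sweep the dual lines from left to right. Cut the $a$-axis into consecutive intervals, called *slabs*, closing a slab just after the first abscissa by which at least $n$ edges have started in it. At most $n$ edges start at any one abscissa, and at most $n(n-1)$ start at vertices in all. Hence there are at most $n$ slabs, each containing at most $n$ vertices and meeting at most $3n$ edges. Only the boundaries of the slabs are stored. Do the same for the mirror sample.

The vertices and edges of one slab, with their numbers $t_v$ and $u_e$, can be regenerated in $O(n\log n)$ time by sorting the lines at its left boundary and sweeping across it. At each vertex, the order of the concurrent lines is reversed and their cumulative weights are updated. A candidate belongs to the slab of its vertex.

*Phase 2 (Initialization).* Store the line $y=0$ and set $s=Q_{m_1}(0,0)^{1/2}/g(m_1)$. Arrange the slabs of both samples in a uniformly random order.

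*Phase 3 (Testing and updating).* For each slab in turn, test whether it has a candidate of value less than $s$. If it does, evaluate all its $O(n^2)$ candidates, replace $s$ by the least value, and store the corresponding line, reflected if necessary.

The test is performed as follows. Represent each vertex $v$ of the slab by the point $(a_v,t_v)$. The pair $(v,e)$ is a candidate iff this point lies in one of the rectangles

$$R_e\times[u_e+m_1,\ u_e+m_2],\qquad R_e\times(u_e+m_2,\ \infty). \tag{4}$$

A two-dimensional range tree provides subsets $V_1,V_2,\dots$ of the vertices, of total size $O(n\log^2n)$. The vertices in any rectangle form a union of $O(\log^2n)$ of these subsets, which are identified in $O(\log^2n)$ time. Let $E_j$ be the set of edges whose first rectangle in (4) uses $V_j$. Then

$$\sum_j\big(|V_j|+|E_j|\big)=O(n\log^2n). \tag{5}$$

For $e\in E_j$, we have $t-u_e\in[m_1,m_2]$ for every $t$ between the least and the greatest $t_v$, $v\in V_j$. Theorem 3 therefore applies to the sites $E_j$ and the pairs $(a_v,t_v)$, $v\in V_j$. For each such $v$ it gives the greatest left-hand side of (3), which we compare with $b_v$. The second rectangles in (4) are treated in the same way, with $g$ replaced by the constant $g(m_2)$.

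**Theorem 4.** *For every admissible $g$, the three phases produce a minimum scale line, in $O(n^2\log^3n)$ expected time and $O(n\log^2n)$ space. In particular, they solve problem (1) within these bounds.*

**Proof.** The stored line always has scale at most $s$, for some $m$ in the range. At the end, $s$ does not exceed the value of any candidate. By Theorem 1, the stored line is optimal.

Phase 1 takes $O(n^2\log n)$ time, and Phase 2 takes $O(n\log n)$. By (5) and Theorem 3, each of the at most $2n$ tests takes $O(n\log^3n)$ time. The $i$th slab is enumerated only if its least value is strictly smaller than those of all earlier slabs, which has probability at most $1/i$. The expected number of enumerations is thus $O(\log n)$, and their expected cost is $O(n^2\log n)$.

The slabs, and the pairs $(V_j,E_j)$ within a slab, are processed one at a time, so the space is bounded by (5). Note that $g$ is evaluated only at integers. The last assertion follows from Lemma 1. □

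**Remark 5.** The expectation concerns only the order of the slabs, and the bound holds for every sample. The tests themselves are deterministic. By bisection on $m_1$, they also find the largest $m$ in the range with $(Q_m^*)^{1/2}<s\,g(m)$, for a prescribed $s$, in $O(n^2\log^3n\log N)$ time. This gives the least trimming compatible with a given bound on the scale.

## 5. A lower bound

Quadratic lower bounds in the plane have traditionally rested on the 3SUM hypothesis (Gajentaan and Overmars, 1995), which was refuted by Alman and Vassilevska Williams (2026). Fischer (2026) and Dutta et al. (2026) give reductions from the detection of arithmetic progressions instead.

We use the strong exponential time hypothesis (Impagliazzo and Paturi, 2001), in its randomized form. It asserts that there is no $\eta>0$ such that, for every $k$, the satisfiability of $k$-CNF formulas in $\nu$ variables can be decided in expected time $O(2^{(1-\eta)\nu})$.

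For a finite set $G$ in the plane, let $\kappa(G)$ be the greatest number of its points on a nonvertical line. The first lemma adapts the device of a translated copy, used for the LMS problem by Erickson et al. (2006). Here the construction must also force the choice of the quantile.

**Lemma 3.** *Let $X,U\ge1$ be integers, and let $G\subset\{0,\dots,X\}\times\{0,\dots,U\}$ be nonempty. In $O(X^3U)$ time one can construct a sample of size $N=O(X^3U)$, with integer coordinates of $O(\log N)$ bits, such that any line solving (1) yields $\kappa(G)$ in $O(N)$ further time.*

**Proof.** Put $\kappa=\kappa(G)$, $c=|G|$, $H=2U(X+1)$ and $F=8(X+1)^2H$, so that $c\le H\le F/32$. Let $N=2(F+c+1)$. The sample consists of

- the points of $G$ and of $G+(0,H)$, each with frequency 1,
- an *anchor* $(0,H/2)$, with frequency $F$,
- two *far points* $(0,H/2\pm NH)$, each with frequency $F/2+1$.

Let $g$ be as in Lemma 1. Solving (1) amounts to choosing $m$, and a closed strip of weight at least $m$, so as to minimize the ratio of the vertical height of the strip to $g(m)$.

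Some line $\ell$ through $\kappa$ points of $G$ has slope at most $U$ in absolute value. Its intercept and the residuals of $G$ from it are then at most $H/2$ in absolute value. The strip of height $H$ with lower boundary $\ell$ therefore contains the anchor and at least one point of each pair $\{p,\,p+(0,H)\}$, $p\in G$. It contains both points when $p\in\ell$. Its weight is at least $m_0=F+c+\kappa\ge N/2$, so the optimal ratio is at most $H/g(m_0)$.

Now take an optimal strip and an optimal $m$. Chebyshev's inequality gives $g(N-1)\le\sqrt N$. A strip containing two of the three heavy points thus has ratio at least $\sqrt N H>H/g(m_0)$. A strip containing at most one far point and no anchor has weight less than $N/2$. Hence the optimal strip contains the anchor and no far point.

Let its height be $H+\Delta$, and let it contain $d$ complete pairs. Then

$$F+c+1\le m\le F+c+d .$$

Consequently $d\ge1$ and $\Delta\ge0$, and the lower points of these pairs lie in a strip of height $\Delta$.

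Suppose that $\Delta\ge1/X$. Then $m-m_0\le d\le(X+1)(\Delta+1)\le(X+1)^2\Delta$. Both $m/N$ and $m_0/N$ lie in $[0.5,\,0.52]$, where $z>0.67$ and $z'<1.7$. Hence

$$g(m)\le g(m_0)\Big(1+\frac{3(X+1)^2\Delta}{N}\Big)<g(m_0)\Big(1+\frac{\Delta}{H}\Big),$$

which contradicts optimality.

So $\Delta<1/X$. No two of the $d$ lower points lie on a vertical line. Any three of them span a triangle of area at most $\Delta X/2<1/2$ and, being lattice points, are collinear. Thus $d\le\kappa$, and the strip has weight at most $m_0$. Optimality now forces $\Delta=0$ and $m=m_0$. The observations within vertical distance $H/2$ of an optimal line therefore number exactly $F+c+\kappa$. □

**Lemma 4.** *Fix $k\ge3$ and $0<\delta<1/4$, and put $\gamma=(1+4\delta)/(2-4\delta)$. There is a constant $J$ with the following property. From a $k$-CNF formula in $\nu$ variables one can construct, in $2^{\gamma\nu}\nu^{O(1)}$ time, a set $G$ as in Lemma 3, with $X^3U=O(2^{\gamma\nu})$, such that the formula is satisfiable iff $\kappa(G)=J+2$.*

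**Proof.** An assignment will be stored in the digits of the slope and intercept of a line. A few digits are kept equal to zero, so that each clause can be checked from the height of the line at a single abscissa.

For an integer $r$, let $K=\{0,\dots,r-1\}$ and $J=\lfloor\delta r\rfloor$. We claim that for large $r$ there are sets $Z_a,Z_b\subset\mathbb Z$, each consisting of $\mathbb Z\setminus K$ and at most $2\delta r$ elements of $K$, with the following property. For all $I_a,I_b\subset K$ of at most $k$ elements each, some *shift* $j\in\{0,\dots,J\}$ satisfies

$$I_a+j\subset Z_b,\qquad I_b-j\subset Z_a. \tag{6}$$

Indeed, put each element of $K$ in each of the two sets independently with probability $\delta$. Given $I_a$ and $I_b$, choose greedily at least $\delta r/(2k^2)$ shifts for which the translates of $I_a$ are pairwise disjoint, and likewise those of $I_b$. These shifts satisfy (6) independently, each with probability at least $\delta^{2k}$. The probability that some pair has no shift is at most

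$$(r+1)^{2k}(1-\delta^{2k})^{\delta r/(2k^2)},$$

which tends to 0. The bounds on the sizes also hold with probability tending to 1. Fix such $r,Z_a,Z_b$. They depend only on $k$ and $\delta$.

Let $D=2^{\lceil\nu/((2-4\delta)r)\rceil}$ and $\beta=3D$. Call a digit $a_i$ *legal* if $0\le a_i<D$, with $a_i=0$ when $i\in Z_a$. Define legal digits $b_i$ in the same way from $Z_b$. The numbers $a=\sum a_i\beta^i$ and $b=\sum b_i\beta^i$ are legal if all their digits are. At least $(2-4\delta)r$ digits are free, so the $\nu$ variables can be stored in their bits.

We impose two kinds of *conditions*. Each clause is a condition on digits $a_i$, $i\in I_a$, and $b_i$, $i\in I_b$, for sets of at most $k$ elements. For each $i\in K$, the legality of $a_i$ is a condition with $I_a=\{i\}$ and $I_b=\emptyset$. Assign to each condition a shift satisfying (6).

An integer $y$ with base-$\beta$ digits $y_i$ *passes* a condition of shift $j$ if the condition holds when $y_{i+j}$ is substituted for $a_i$, $i\in I_a$, and $y_i$ for $b_i$, $i\in I_b$. A substituted digit that is $D$ or more counts as a failure. Let $G$ consist of

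- the points $(0,b)$ with $b$ legal,
- for $0\le j\le J$, the points $(\beta^j,y)$ such that $0\le y<\beta^{r+j}$, all digits of $y$ are less than $2D$, and $y$ passes every condition of shift $j$.

We may take $X=\beta^J$ and $U=\beta^{r+J}$. Then $X^3U\le\beta^{(1+4\delta)r}=O(2^{\gamma\nu})$, and $G$ can be listed in the stated time. It lies on $J+2$ vertical lines, so $\kappa(G)\le J+2$.

Suppose that legal $a,b$ encode a satisfying assignment. The digits of $a\beta^j+b$ are $a_{i-j}+b_i$, with no carries. By (6), this number passes every condition of shift $j$. The line $y=ax+b$ thus contains $J+2$ points of $G$.

Conversely, let a line $y=ax+b$ contain $J+2$ points of $G$. Then $b$ is legal. The point with abscissa 1 shows that $a=\sum_{i\in K}a_i\beta^i$, with integers $-D<a_i<2D$. Put $a_i=0$ for $i\notin K$. For the point $(\beta^j,y)$ on the line,

$$\sum_i(y_i-b_i)\beta^i=\sum_i a_{i-j}\beta^i .$$

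All the coefficients lie in $(-D,2D)$, and the integers of this interval are distinct modulo $\beta$. Hence $y_i=b_i+a_{i-j}$ for every $i$.

As $b$ is legal, (6) gives $y_{i+j}=a_i$ for $i\in I_a$, for each condition of shift $j$. The conditions of the second kind therefore show that $a$ is legal. Then (6) also gives $y_i=b_i$ for $i\in I_b$, and so every clause is satisfied. □

**Theorem 5.** *Suppose that, for some $\varepsilon>0$, problem (1) can be solved in expected time $O(N^{2-\varepsilon})$ for all samples of size $N$ with integer coordinates of $O(\log N)$ bits. Then the strong exponential time hypothesis fails in the same model of computation.*

**Proof.** We may assume $\varepsilon<1$. Since $\gamma\to1/2$ as $\delta\to0$, we can choose $\delta$, independently of $k$, so that $(2-\varepsilon)\gamma<1$. By Lemmas 3 and 4, for every $k$ the satisfiability of $k$-CNF formulas is then decided in expected time $2^{(2-\varepsilon)\gamma\nu}\nu^{O(1)}$. □

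**Remark 6.** As $n\le N$, the theorem also covers algorithms running in time $O(n^{2-\varepsilon})$. The reduction uses only short integers, so it is valid on the word machines for which the hypothesis is usually stated. To conclude that the exponent in Theorem 4 is optimal among algorithms using real arithmetic, the hypothesis must be assumed for that model.

## 6. Concluding remarks and extensions

We have shown that the robust minimum scale line can be found in the time known for a single LMS line, up to a factor $O(\log^3n)$, without computing the solutions for the other quantiles. The method allows frequencies, any range of quantiles above the median, and Student or Laplace errors in place of normal ones.

The method does not produce the list of all $Q_m^*$. Nor does it cover normal quantiles below about $0.404$, where Theorem 2 fails by Remarks 1 and 4. Such quantiles matter when the structure sought contains a minority of the data, as in the adaptive procedure of Lee et al. (1998). We do not know whether nearly quadratic time is possible there.

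Finally, with $p$ regression coefficients, a fixed quantile can be treated in $O(N^p\log N)$ expected time (Erickson et al., 2006). Our argument uses the fact that the slope is one-dimensional. Whether a minimum scale hyperplane can be found within logarithmic factors of this bound, for $p\ge3$, is left open.

## References

Alman, J. and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

de Berg, M., O. Cheong, M. van Kreveld and M. Overmars, *Computational geometry: algorithms and applications*, 3rd ed. (Springer, Berlin, 2008).

Carrizosa, E. and F. Plastria, The determination of a "least quantile of squares regression line" for all quantiles, *Comput. Statist. Data Anal.*, **20** (1995) 467–479.

Chan, T.M., Geometric applications of a randomized optimization technique, *Discrete Comput. Geom.*, **22** (1999) 547–567.

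Dutta, S., A. Polak and J. Schmidt, Fine-grained complexity of finding collinear points and arithmetic progressions, arXiv:2612.35694 (2026).

Edelsbrunner, H. and D.L. Souvaine, Computing least median of squares regression lines and guided topological sweep, *J. Amer. Statist. Assoc.*, **85** (1990) 115–119.

Erickson, J., S. Har-Peled and D.M. Mount, On the least median square problem, *Discrete Comput. Geom.*, **36** (2006) 593–607.

Fischer, N., Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162 (2026).

Gajentaan, A. and M.H. Overmars, On a class of $O(n^2)$ problems in computational geometry, *Comput. Geom.*, **5** (1995) 165–185.

Impagliazzo, R. and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.*, **62** (2001) 367–375.

Kim, Y.-H. and R.J. McCann, Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular), *J. Reine Angew. Math.*, **664** (2012) 1–27.

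Kitagawa, J., Q. Mérigot and B. Thibert, Convergence of a Newton algorithm for semi-discrete optimal transport, *J. Eur. Math. Soc.*, **21** (2019) 2603–2651.

Lee, K.-M., P. Meer and R.-H. Park, Robust adaptive segmentation of range images, *IEEE Trans. Pattern Anal. Mach. Intell.*, **20** (1998) 200–205.

Loeper, G., On the regularity of solutions of optimal transportation problems, *Acta Math.*, **202** (2009) 241–283.

Mount, D.M., N.S. Netanyahu, K. Romanik, R. Silverman and A.Y. Wu, A practical approximation algorithm for the LMS line estimator, *Comput. Statist. Data Anal.*, **51** (2007) 2461–2486.

Rousseeuw, P.J., Least median of squares regression, *J. Amer. Statist. Assoc.*, **79** (1984) 871–880.

Souvaine, D.L. and J.M. Steele, Time- and space-efficient algorithms for least median of squares regression, *J. Amer. Statist. Assoc.*, **82** (1987) 794–801.
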